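# Principled Graph Transformers Need Polynomial Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Edge Transformer matches the three-dimensional Weisfeiler–Leman algorithm (3-WL), using one layer per round. Run to convergence, 3-WL determines the Lovász number and the vector chromatic number, the basic semidefinite bounds on cliques and colorings. However, lower bounds on its convergence time concern exact distinctions, and leave open whether a few layers already approximate these quantities. We show that they do not. On $n$-node graphs, an Edge Transformer with $t$ layers misses both by a factor $\Omega(n^{1/3}/t^3)$, whatever its width and precision. Raising the order does not remove the obstacle: for every fixed $k$, approximating the vector chromatic number within a small polynomial factor takes polynomially many rounds of $k$-WL. We also determine, up to a polynomial, the depth needed to separate graphs with an $m$-clique from graphs of vector chromatic number at most $m/2$. It is $(m\log n)^{\Theta(1)}$. As a consequence, we obtain unconditional polynomial iteration lower bounds for a broad class of semidefinite programming solvers.

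## 1 Introduction

The Weisfeiler–Leman hierarchy is the standard measure of the expressive power of graph learning architectures. Müller, Kusuma, Bonet, and Morris [1] placed the *Edge Transformer* (ET) of Bergen et al. [2] in this hierarchy by showing that it has exactly 3-WL power. They read each layer as one step of recombining concepts in three-variable counting logic. Their simulation spends one layer per round, while their trained models have three to ten layers. How much of the power of 3-WL is available at small depth?

It is known that 3-WL can need $\Omega(n)$ rounds [3]. The hard instances, however, differ in one hidden parity, whereas a learning task typically asks for a numerical quantity up to some error. Semidefinite programs (SDPs) are a natural test case. The stable 3-WL coloring determines the Lovász number exactly, and the ET has recently been adapted as an SDP solver [4]. Moreover, $O(\log n)$ layers already determine connectivity, all distances, and the spectrum. One might therefore expect polylogarithmic depth to approximate these SDPs as well.

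In this work, we show that this expectation fails, for the ET and for every fixed level of the hierarchy. Our results are as follows.

1. We prove that an ET with $t$ layers cannot approximate the Lovász number within a factor $o(n^{1/3}/t^3)$.
2. We prove that, for every $k\ge3$, approximating the vector chromatic number within a small polynomial factor takes polynomially many rounds of $k$-WL.
3. We prove that separating graphs with an $m$-clique from graphs of chromatic number $O(k^2\log m)$ takes $\Omega_k(\log n/\log m)$ rounds. We complement the lower bounds with an upper bound that matches them up to a polynomial.
4. We derive polynomial iteration lower bounds for SDP solvers built from matrix products, entrywise maps, and spectral maps.

## 2 Related work

Fürer [3] proved a linear lower bound on the number of WL rounds, using the parity graphs of Cai, Fürer, and Immerman [5]. Grohe et al. [6] obtained superlinear bounds in higher dimension. For 3-WL, Lichter et al. [7] proved the upper bound $O(n\log n)$, which Döring and Neuen [8] improved to $O(n)$. These results concern stabilization or exact distinguishability and provide no approximation gap.

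Atserias and Dawar [9], Dawar and Molnár [10], and Pikhurko and Verbitsky [11] prove inapproximability results that hold for any number of rounds. Such results cannot apply to quantities that the stable coloring determines. SDP values are quantities of this kind, by symmetry reduction [12]; see also [13]. Qian and Morris [4] study which architectures are expressive enough to solve SDPs. We are not aware of an earlier polynomial lower bound on the number of WL rounds needed to approximate either of the two graph parameters considered here.

For message passing, Kuhn et al. [14] give trade-offs between rounds and approximation for linear programs, using graphs of large girth. Girth arguments give little against the ET, whose view can double in radius with every layer.

We use several known ideas. Our graphs are consistency graphs in the style of Feige et al. [15], and amplifying a clique gap by sampling is in the spirit of Alon et al. [16]. One of our gadgets is a parity system on a narrow grid, as in [3]. Our use of polynomials for coloring resembles that of Linial [17]. The upper bound is an equivariant implementation of the methods of Klein and Lu [18] and Arora and Kale [19]. The new ingredients are an amplification that preserves slow convergence and two constructions from Reed–Solomon codes that resist any fixed number of variables.

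## 3 Edge Transformers and semidefinite bounds

All graphs are finite, simple, undirected, and unlabeled. The ET keeps a vector $X_{ij}$ for each node pair, initialized from equality and adjacency. A layer updates $X_{ij}$ from its previous value and the triangular attention

$$\sum_{l}\operatorname{softmax}_l\Big(\tfrac1{\sqrt d}X_{il}W^Q(X_{lj}W^K)^\top\Big)\,\big(X_{il}W^{V_1}\odot X_{lj}W^{V_2}\big).$$

Hence, after $t$ layers, $X_{ij}$ is a function of the color of $(i,j)$ after $t$ rounds of the folklore algorithm 2-FWL, which has the power of 3-WL. Conversely, with size-dependent parameters, $t$ layers simulate $t$ rounds [1].

**Bounded-depth equivalence.** We call two graphs *$(k,t)$-equivalent* if they satisfy the same first-order sentences with counting quantifiers, $k$ variables, and quantifier depth at most $t+k-1$. The extra $k-1$ quantifiers account for readout. Such graphs are not distinguished by $t$ rounds of $(k-1)$-FWL, the folklore form of $k$-WL [5]. In particular, every ET with $t$ layers and any of the invariant readouts of [1] gives the same output on $(3,t)$-equivalent graphs. This holds for arbitrary width, precision, and size-dependent parameters.

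**Semidefinite bounds.** For a graph $G$, let

$$\vartheta(G):=\max\frac{\|\sum_v w_v\|^2}{\sum_v\|w_v\|^2},\tag{1}$$

where $(w_v)_{v\in V(G)}$ ranges over families of real vectors, not all zero, with $\langle w_u,w_v\rangle=0$ for distinct non-adjacent $u,v$. This is the *Lovász number*, in the convention that bounds cliques [20]. Requiring in addition that all inner products be nonnegative gives Schrijver's bound [12], which we denote by $\chi_v(G)$.

By duality, $\chi_v$ is the *vector chromatic number* [21, 22]. That is, if $G$ has an edge, then $\gamma(G):=1/(\chi_v(G)-1)$ is the largest $\gamma$ for which there are unit vectors with inner product at most $-\gamma$ along every edge. With $\omega$, $\chi_f$, and $\chi$ the clique, fractional chromatic, and chromatic numbers, we have

$$\omega\le\chi_v\le\vartheta\le\chi_f\le\chi .$$

Graphs that are $(3,t)$-equivalent for all $t$ have the same $\vartheta$ and the same $\chi_v$; see Appendix A. Thus, depth is the only obstacle in the results below.

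## 4 The depth of Edge Transformers

We first state our main result, which covers the whole hierarchy. All proofs are in Appendix B.

**Theorem 1.** *For every $k\ge3$ there is a constant $C_k$ such that, for all $n,t\ge1$, there are $(k,t)$-equivalent $n$-node graphs $G$ and $H$ with*

$$\omega(G)\ge\tfrac14\,n^{2/(k+1)}\qquad\text{and}\qquad\chi_v(H)\le C_k\,t^{k+1}\,n^{1/(k+1)}.$$

For the ET, we obtain better exponents, and the bound extends to $\vartheta$.

**Theorem 2.** *There is a constant $C$ such that, for all $n,t\ge1$, there are $(3,t)$-equivalent $n$-node graphs $G$ and $H$ with*

$$\omega(G)\ge\tfrac1{16}\,n^{2/3}\qquad\text{and}\qquad\vartheta(H)\le C\,t^3\,n^{1/3}.$$

A model *approximates* a parameter $f$ within $\Lambda$ if its output lies between $f$ and $\Lambda f$ on every $n$-node graph. Since equivalent graphs receive equal outputs, we get the following.

**Corollary 3.** *An ET that approximates $\vartheta$ or $\chi_v$ within $\Lambda$ has $\Omega(n^{1/9}/\Lambda^{1/3})$ layers. For every $k\ge3$ there is $\delta>0$ such that approximating $\chi_v$ within $n^\delta$ takes $\Omega(n^\delta)$ rounds of $k$-WL.*

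We give some intuition for the construction. We start from a small linear system that is unsatisfiable but takes many rounds to refute. Its consistency graph has almost no gap, since a clique can simply omit one step of the refutation. We therefore place a copy of the system on almost every line of an affine plane, and represent each of its sites by a block of points. The blocks sample the plane well, so a large clique, or a good solution of the SDP, cannot avoid them.

Each point now takes part in polynomially many copies, and storing all its values independently would take exponentially many nodes. However, $k$ variables can compare a point with only $k-1$ others at a time. Hence $(k-1)$-wise independent values suffice, and the graph has polynomial size.

**Small cliques.** The cliques above are large. For small cliques, logarithmic depth is still necessary, even when $H$ has an ordinary coloring with few colors.

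**Theorem 4.** *For all $k\ge3$, $m\ge2$, and $t\ge1$, there are $(k,t)$-equivalent graphs $G$ and $H$ with at most $(2m)^{3k^2t}$ nodes such that*

$$\omega(G)\ge m,\qquad\chi_f(H)\le6k,\qquad\chi(H)=O(k^2\log m).$$

In the other direction, polylogarithmic depth suffices to approximate $\chi_v$ when it is bounded.

**Theorem 5.** *Let $n\ge3$ and $0<\varepsilon\le1/2$. There is $t=O(\varepsilon^{-6}\log^2n\cdot\log(\varepsilon^{-1}\log n))$ with the following property. If two $n$-node graphs $G$ and $H$, each with an edge, have the same histogram of 2-FWL colors after $t$ rounds, then $|\gamma(G)-\gamma(H)|\le\varepsilon$.*

Let $D_k(n,m)$ be the least $t\ge1$ such that no $n$-node graph with an $m$-clique is $(k,t)$-equivalent to a graph with $\chi_v\le m/2$.

**Corollary 6.** *Fix $k\ge3$. For $12k\le m\le\frac14n^{2/(k+1)}$,*

$$\Omega\Big(m^{1/(2k+2)}+\frac{\log n}{\log m}\Big)\le D_k(n,m)\le O\big(m^6\log^2n\cdot\log(m\log n)\big).$$

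*In particular, $D_k(n,m)=(m\log n)^{\Theta(1)}$.*

For this task, therefore, no fixed order improves on the depth of triangular attention by more than a polynomial.

## 5 The algebra of Edge Transformers

Lower bounds for the ET also apply to the algorithms that it simulates. A *matrix program* starts with the identity matrix, the all-ones matrix, and the adjacency matrix. In each *stage*, it forms any finite number of new matrices from those of earlier stages, each by one of the following operations:

- transposition, or the product of two matrices;
- an arbitrary function applied entrywise to several matrices;
- an arbitrary function applied to the eigenvalues of a symmetric matrix.

The choice of operations and the final output may depend arbitrarily on $n$ and on the entry sums of earlier matrices. Traces and Frobenius norms are thus available.

The model includes matrix inverses and exponentials of symmetric matrices, projection onto the positive semidefinite cone, and projection onto the linear constraints defining $\vartheta$. An iteration of the boundary point method [23] or of matrix multiplicative weights with such updates takes a constant number of stages, given an equivariant starting point.

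**Corollary 7.** *A matrix program that approximates $\vartheta$ or $\chi_v$ within $\Lambda$ has $\Omega\big(n^{1/9}/(\Lambda^{1/3}\log n)\big)-1$ stages.*

No choice of step sizes, momentum, or learned entrywise or spectral updates avoids this bound. This contrasts with packing and covering SDPs, which admit constant-factor approximations in polylogarithmically many iterations [24].

**Positional encodings.** The random walk encodings used in [1], for walks of any length, take a constant number of stages. So does any spectral function of the Laplacian. By the proof of Corollary 7, such encodings are worth $O(\log n)$ layers and leave the polynomial lower bound intact.

## 6 Limitations

Our bounds are asymptotic and hold in the worst case, and we do not claim that the exponents are optimal. For general $k$, the polynomial bound concerns $\chi_v$; for $\vartheta$, we only obtain the logarithmic bound of Theorem 4. We also leave open whether separating large cliques from ordinary colorings needs polynomial depth. Finally, the results do not cover models with node identifiers or random features, nor general interior-point methods.

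## 7 Conclusion

We showed that the slow convergence of Weisfeiler–Leman affects natural graph parameters and persists under polynomial approximation factors. The ET has enough expressive power to determine the Lovász number, but needs polynomially many layers to estimate it even roughly. For the vector chromatic number, the same holds at every fixed order. Equivariant models of this kind therefore need recurrence, or some other source of growing depth, to solve SDPs in general.

## References

[1] L. Müller, D. Kusuma, B. Bonet, C. Morris. Towards principled graph transformers. NeurIPS, 2024. arXiv:2401.10119.

[2] L. Bergen, T. O'Donnell, D. Bahdanau. Systematic generalization with Edge Transformers. NeurIPS, 2021.

[3] M. Fürer. Weisfeiler-Lehman refinement requires at least a linear number of iterations. ICALP, 2001.

[4] C. Qian, C. Morris. On the expressive power of GNNs to solve linear SDPs. arXiv:2604.27786, 2026.

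[5] J.-Y. Cai, M. Fürer, N. Immerman. An optimal lower bound on the number of variables for graph identification. Combinatorica, 1992.

[6] M. Grohe, M. Lichter, D. Neuen, P. Schweitzer. Compressing CFI graphs and lower bounds for the Weisfeiler-Leman refinements. FOCS, 2023.

[7] M. Lichter, I. Ponomarenko, P. Schweitzer. Walk refinement, walk logic, and the iteration number of the Weisfeiler-Leman algorithm. LICS, 2019.

[8] S. Döring, D. Neuen. The classical Weisfeiler-Leman algorithm stabilizes in $O(n)$ rounds. arXiv:2609.17364, 2026.

[9] A. Atserias, A. Dawar. Definable inapproximability: new challenges for duplicator. J. Logic Comput., 2019.

[10] A. Dawar, B. Molnár. Undefinability of approximation of 2-to-2 games. CSL, 2025.

[11] O. Pikhurko, O. Verbitsky. Edit distance and domination within Weisfeiler-Leman classes. arXiv:2612.11574, 2026.

[12] A. Schrijver. A comparison of the Delsarte and Lovász bounds. IEEE Trans. Inf. Theory, 1979.

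[13] A. Dawar, P. Wang. Definability of semidefinite programming and Lasserre lower bounds for CSPs. LICS, 2017.

[14] F. Kuhn, T. Moscibroda, R. Wattenhofer. Local computation: lower and upper bounds. J. ACM, 2016.

[15] U. Feige, S. Goldwasser, L. Lovász, S. Safra, M. Szegedy. Interactive proofs and the hardness of approximating cliques. J. ACM, 1996.

[16] N. Alon, U. Feige, A. Wigderson, D. Zuckerman. Derandomized graph products. Comput. Complexity, 1995.

[17] N. Linial. Locality in distributed graph algorithms. SIAM J. Comput., 1992.

[18] P. Klein, H.-I. Lu. Efficient approximation algorithms for semidefinite programs arising from MAX CUT and COLORING. STOC, 1996.

[19] S. Arora, S. Kale. A combinatorial, primal-dual approach to semidefinite programs. J. ACM, 2016.

[20] L. Lovász. On the Shannon capacity of a graph. IEEE Trans. Inf. Theory, 1979.

[21] D. Karger, R. Motwani, M. Sudan. Approximate graph coloring by semidefinite programming. J. ACM, 1998.

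[22] M. Goemans. Semidefinite programming in combinatorial optimization. Math. Program., 1997.

[23] J. Povh, F. Rendl, A. Wiegele. A boundary point method to solve semidefinite programs. Computing, 2006.

[24] R. Jain, P. Yao. A parallel approximation algorithm for positive semidefinite programming. FOCS, 2011.

[25] L. Hella. Logical hierarchies in PTIME. Inf. Comput., 1996.

## A Extended preliminaries

We write $[h]=\{1,\dots,h\}$, and $\mathbb E$ denotes a uniform average. For matrices, $\langle A,B\rangle=\operatorname{tr}(A^\top B)$ and $\|A\|$ is the operator norm.

**The bijective pebble game.** The game is played on two graphs of equal order with $k$ pairs of pebbles, initially off the graphs. In each round, Spoiler picks up a pair, Duplicator chooses a bijection $f$ between the node sets, and Spoiler places the pair on some $v$ and $f(v)$. Duplicator loses if the pebbles do not define a partial isomorphism. By Hella's theorem [25], the graphs are $(k,t)$-equivalent if and only if Duplicator can survive $t+k-1$ rounds.

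Adding equally many isolated nodes to both graphs preserves a winning strategy. It changes none of $\omega,\chi_v,\vartheta,\chi_f,\chi$. We refer to this as *padding*.

**Colors and matrices.** The 2-FWL color $C_0(u,v)$ records equality and adjacency, and

$$C_{j+1}(u,v)=\big(C_j(u,v),\{\!\!\{(C_j(u,w),C_j(w,v))\mid w\in V\}\!\!\}\big).$$

Let $\mathcal A_j(H)$ be the space of real matrices that are constant on each color class of $C_j$ in $H$. It contains the identity, all-ones, and adjacency matrices. It is closed under entrywise functions and transposition. Products of two of its elements lie in $\mathcal A_{j+1}(H)$. Thus, evaluating a polynomial of degree $D$ raises the index by at most $\lceil\log_2D\rceil$.

Suppose that $G$ and $H$ have the same color histogram after $t$ rounds, as is the case if they are $(3,t)$-equivalent. Copying the value of each color defines a linear bijection $\iota\colon\mathcal A_t(H)\to\mathcal A_t(G)$. It preserves traces and entry sums and commutes with entrywise functions and transposition. By the definition of $C_t$,

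$$\iota(MM')=\iota(M)\,\iota(M')\qquad\text{for }M,M'\in\mathcal A_{t-1}(H).\tag{2}$$

**The stable coloring determines $\vartheta$ and $\chi_v$.** We recall the standard argument. Suppose that the histograms agree in all rounds. For large $t$, the space $\mathcal A_t(H)$ is an algebra and $\iota$ is an algebra isomorphism.

Let $X$ be the Gram matrix of an optimal solution of (1) for $H$, and let $Y$ be its average over color classes. The projector $E$ onto the negative eigenspaces of $Y$ is a polynomial in $Y$. Hence $\langle Y,E\rangle=\langle X,E\rangle\ge0$, so $Y\succeq0$. Then $\iota(Y)=\iota(Y^{1/2})^2\succeq0$. Averaging and $\iota$ preserve the trace, the entry sum, the required zeros, and nonnegativity. So $G$ has a solution of the same value, and the converse follows by symmetry.

**Matrix multiplicative weights.** We use the following regret bound [19]. Let $0<\delta\le1\le b$, let $\eta=\delta/(2b^2)$, and let $N=\lceil4b^2\delta^{-2}\ln d\rceil$. For any symmetric $d\times d$ matrices $K_1,\dots,K_N$ of norm at most $b$, let $Y_i$ be $\exp(-\eta\sum_{l<i}K_l)$, scaled to trace one. Then, for every $Y\succeq0$ of trace one,

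$$\mathbb E_{i\in[N]}\langle K_i,Y_i-Y\rangle\le\delta.\tag{3}$$

## B Proofs

### B.1 Amplification

A *gadget* consists of a set of $L$ *sites*, where $L$ is a power of two, a finite $\mathbb F_2$-vector space $\Sigma$ of *labels*, and two relations $R^0_{ee'},R^1_{ee'}\subseteq\Sigma^2$ for each pair of sites. We require that $R^0_{ee'}$ is a subspace and $R^1_{ee'}$ is a coset of it. We also require that $R^\kappa_{e'e}$ is the converse of $R^\kappa_{ee'}$ and that $R^\kappa_{ee}$ is equality, for $\kappa\in\{0,1\}$. Labeled sites $(e,\sigma)$ and $(e',\tau)$ are *$\kappa$-compatible* if $(\sigma,\tau)\in R^\kappa_{ee'}$.

A gadget is *$(k,T)$-slow* if there are reflexive symmetric relations on labeled sites, called *$j$-safe* for $0\le j\le T$, with the following properties.

- **(S1)** For $j\ge1$, every $j$-safe pair is $(j-1)$-safe. Every $0$-safe pair is $1$-compatible.
- **(S2)** If $1\le j\le T$ and at most $k-1$ labeled sites are pairwise $j$-safe, then every site has a label that is $(j-1)$-safe with all of them.

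Note that (S2) applies to a single site with an *arbitrary* label. This is what allows many copies of a gadget to share a point.

A *vector solution* assigns a real vector $W_{e,\sigma}$ to every labeled site, such that labeled sites that are not $1$-compatible receive orthogonal vectors. We write $U_e=\sum_\sigma W_{e,\sigma}$. The gadget is *$\Gamma$-rigid* if every vector solution and every vector $u$ satisfy

$$\|u\|^2\le\Gamma\cdot\mathbb E_e\|U_e-u\|^2.\tag{4}$$

It is *positively $\Gamma$-rigid* if (4) holds whenever all inner products between the $W_{e,\sigma}$ are nonnegative.

**Proposition 8.** *Consider a $(k,T)$-slow gadget and a power of two $Q\ge\max\{L,4\}$. Let $\lambda_s\colon\Xi\to\Sigma$, for $s\in\mathbb F_Q^*$, be $\mathbb F_2$-linear maps on a finite space $\Xi$, such that any at most $k-1$ of them are jointly surjective. Then there are graphs $G^0$ and $G^1$ with $Q^2|\Xi|$ nodes such that:*

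1. *$\omega(G^0)\ge Q^2$.*
2. *Duplicator survives $T$ rounds of the $k$-pebble game on $G^0$ and $G^1$.*
3. *If the gadget is $\Gamma$-rigid, then $\vartheta(G^1)\le3\Gamma LQ$. If it is positively $\Gamma$-rigid, then $\chi_v(G^1)\le3\Gamma LQ$.*

*Proof.* Identify the sites with $\mathbb F_2^{\log_2L}$, and fix a surjective $\mathbb F_2$-linear map $\psi$ from $\mathbb F_Q$ to the sites. For a point $p=(x,y)\in\mathbb F_Q^2$ and a slope $s\in\mathbb F_Q^*$, put $e_s(p)=\psi(s^2x)$.

The nodes of $G^\kappa$ are the pairs $(p,\xi)\in\mathbb F_Q^2\times\Xi$. Nodes over the same point are non-adjacent. For $p\ne p'$, consider the line through $p$ and $p'$. If it is horizontal or vertical, then $(p,\xi)$ and $(p',\xi')$ are adjacent. If it has slope $s\ne0$, they are adjacent exactly when $(e_s(p),\lambda_s\xi)$ and $(e_s(p'),\lambda_s\xi')$ are $\kappa$-compatible. The nodes $(p,0)$ form a clique in $G^0$, which proves the first claim.

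*The game.* Duplicator keeps a shift $z_p\in\Xi$ for each pebbled point, such that every pebble pair over $p$ has the form $(p,\xi)\mapsto(p,\xi+z_p)$. With $j$ rounds remaining, she maintains the following invariant. For pebbled points $p\ne p'$ on a line of slope $s\ne0$, the labeled sites $(e_s(p),\lambda_sz_p)$ and $(e_s(p'),\lambda_sz_{p'})$ are $j$-safe.

By (S1), these labeled sites are $1$-compatible. Translation by their labels therefore maps the corresponding $R^0$ onto $R^1$. Hence the invariant guarantees a partial isomorphism.

After Spoiler picks up a pair, at most $k-1$ points remain pebbled, and they keep their shifts. Let $c$ be any other point. It is joined to the pebbled points by at most $k-1$ lines, which have distinct slopes. On each such line of slope $s\ne0$, property (S2) supplies a label for $e_s(c)$ that is $(j-1)$-safe with the labeled sites of all pebbled points on that line. By joint surjectivity, some $z_c$ has all these labels as its values $\lambda_sz_c$. Duplicator plays the bijection $(c,\xi)\mapsto(c,\xi+z_c)$, which maintains the invariant.

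*The blocks.* For a line $\ell$ of slope $s\ne0$ and a site $e$, call $B(\ell,e)=\{p\in\ell\mid e_s(p)=e\}$ a *block*. For fixed $s$, the blocks are exactly the cosets of the additive subgroup

$$N_s=\{(x,sx)\mid\psi(s^2x)=0\}.$$

We claim that a nontrivial additive character of $\mathbb F_Q^2$ is trivial on $N_s$ for at most $2L$ slopes $s$. Write the character as $(-1)^{\operatorname{Tr}(\alpha x+\beta y)}$ with $(\alpha,\beta)\ne(0,0)$. It is trivial on $N_s$ exactly when $(\alpha+\beta s)/s^2$ lies in the annihilator of $\ker\psi$ under the trace form. This annihilator has $L$ elements. For each of its elements $g$, the polynomial $gs^2+\beta s+\alpha$ is nonzero and so has at most two roots. The claim follows.

Now let $(u_p)$ be any vectors indexed by the points. Let $u$ be their average and $u_B$ their average over a block $B$. Averaging over the cosets of $N_s$ keeps exactly the Fourier coefficients of the characters that are trivial on $N_s$. So the claim and Parseval's identity give

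$$\mathbb E_{\ell,e}\|u_{B(\ell,e)}-u\|^2\le\frac{2L}{Q-1}\,\mathbb E_p\|u_p\|^2.\tag{5}$$

*The SDP.* Let $(w_{p,\xi})$ be feasible in (1) for $G^1$, and put $u_p=\sum_\xi w_{p,\xi}$. Vectors over the same point are orthogonal. Hence the value of the solution is $Q^2\|u\|^2/\mathbb E_p\|u_p\|^2$.

For a line $\ell$ of slope $s\ne0$, define

$$W_{e,\sigma}=\mathbb E_{p\in B(\ell,e)}\sum_{\xi:\ \lambda_s\xi=\sigma}w_{p,\xi}.$$

If two labeled sites are not $1$-compatible, every node in the first sum is distinct from and non-adjacent to every node in the second. So $W$ is a vector solution, with $U_e=u_{B(\ell,e)}$. It has nonnegative inner products if $w$ does. Applying (4), averaging over $\ell$, and using (5), we get

$$\|u\|^2\le\frac{2\Gamma L}{Q-1}\,\mathbb E_p\|u_p\|^2 .$$

The value is thus at most $2\Gamma LQ^2/(Q-1)\le3\Gamma LQ$. ∎

### B.2 Proof of Theorem 1

Fix $k\ge3$ and $T\ge1$. Choose powers of two $h$ and $r$ with $T<h\le2T$ and $2kh\le r<4kh$, and put $q=4r$. Fix $2r$ distinct nonzero elements $\alpha_1,\dots,\alpha_r,\beta_1,\dots,\beta_r$ of $\mathbb F_q$.

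The *code gadget* has the sites $(i,a,\rho)\in[h]\times[r]\times\{0,1\}$, so $L=2hr$. We call $i$ the *layer* and $\rho$ the *rail*. Sites that differ only in their rail are *twins*. The labels are the polynomials over $\mathbb F_q$ of degree at most $k-2$. Besides equality at equal sites, $\kappa$-compatibility of labels $\sigma$ and $\tau$ requires only the following:

- At sites $(i,a,\rho)$ and $(i+1,b,\rho)$, that $\sigma(\beta_b)=\tau(\alpha_a)$.
- At twins in layer $1$, that $\sigma=\tau$.
- At twins in layer $h$, that $\sigma(0)+\tau(0)=\kappa$.

**Lemma 9.** *The code gadget is $(k,T)$-slow.*

*Proof.* Say that two labeled sites *fold* if they are $1$-compatible after both are moved to rail $0$. Call them $j$-safe if they are $1$-compatible and, in case both lie in layers at most $j+1$, they fold. Then (S1) holds.

For (S2), let $1\le j\le T$, and let $e$ be a new site in layer $i$. If $e$ is already labeled, reuse its label. Otherwise, there are two cases.

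Suppose that $i\le j$. Then $i<h$, so it suffices to find a label that folds with all labeled sites in layers $i-1$, $i$, and $i+1$. These labeled sites already fold with each other. If the twin of $e$ is labeled, copy its label. If not, each labeled site in layer $i\pm1$ prescribes one evaluation of the new polynomial. Two distinct sites prescribe it at the same point only if they are twins, and then their labels agree. There are at most $k-1$ conditions, so interpolation gives a label.

Suppose that $i>j$. Then $i\ge2$, and $(j-1)$-safety only requires $1$-compatibility. This prescribes at most $k-1$ evaluations at distinct points among $0$, the $\alpha_a$, and the $\beta_b$. Again, interpolation gives a label. ∎

**Lemma 10.** *The code gadget is positively $16h^2$-rigid.*

*Proof.* Let $W$ be a vector solution with nonnegative inner products, and let $u$ be a vector. For a site $e$ and $x\in\mathbb F_q$, form the direct sum

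$$V_e(x)=\Big(\sum_{\sigma:\ \sigma(x)=y}W_{e,\sigma}\Big)_{y\in\mathbb F_q}.$$

The vectors at one site are orthogonal, so $\|V_e(x)\|=\|U_e\|$.

For twins $e=(i,a,0)$ and $e'=(i,a,1)$, the numbers $\mu(\sigma,\tau)=\langle W_{e,\sigma},W_{e',\tau}\rangle$ define a nonnegative measure of total mass $\langle U_e,U_{e'}\rangle$. Define nonnegative numbers $\Delta_{i,a}(x)$ and $\Phi_{i,a}$ by

$$\Delta_{i,a}(x)^2=\|V_e(x)-V_{e'}(x)\|^2=\|U_e-U_{e'}\|^2+2\mu\{\sigma(x)\ne\tau(x)\},$$

$$\Phi_{i,a}^2=\|U_e-U_{e'}\|^2+2\mu\{\sigma\ne\tau\},$$

and put $\delta_{i,a}=\|U_e-u\|+\|U_{e'}-u\|$. Distinct labels agree at fewer than $k$ points. Therefore

$$\Delta_{i,a}(x)\le\Phi_{i,a}\qquad\text{and}\qquad\mathbb E_b\,\Delta_{i,a}(\alpha_b)^2\ge(1-k/r)\,\Phi_{i,a}^2.\tag{6}$$

For $e=(i,a,\rho)$ and $f=(i+1,b,\rho)$, the constraint between these sites gives $\langle V_e(\beta_b),V_f(\alpha_a)\rangle=\langle U_e,U_f\rangle$. Hence $\|V_e(\beta_b)-V_f(\alpha_a)\|=\|U_e-U_f\|$. Using this on both rails, the triangle inequality yields

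$$\Delta_{i+1,b}(\alpha_a)\le\Delta_{i,a}(\beta_b)+\delta_{i,a}+\delta_{i+1,b}.$$

Let $\Phi_i$ and $d_i$ be the root mean squares of $\Phi_{i,a}$ and $\delta_{i,a}$ over $a$. Taking root mean squares over $a$ and $b$ and using (6), we obtain

$$\sqrt{1-k/r}\;\Phi_{i+1}\le\Phi_i+d_i+d_{i+1}.\tag{7}$$

In layer $1$, the measure $\mu$ is supported on equal labels, so $\Phi_1\le d_1$. In layer $h$, it is supported on distinct labels, so $\Phi_{h,a}^2=\|U_e\|^2+\|U_{e'}\|^2$. This gives $\sqrt2\,\|u\|\le\Phi_h+d_h$. Since $(1-k/r)^h\ge1/2$, iterating (7) shows that

$$\sqrt2\,\|u\|\le\sqrt2\Big(d_1+\sum_{i<h}(d_i+d_{i+1})\Big)+d_h\le2\sqrt2\sum_{i=1}^hd_i .$$

Finally, $d_i^2\le4\,\mathbb E_{a,\rho}\|U_{(i,a,\rho)}-u\|^2$. By the Cauchy–Schwarz inequality, $\|u\|^2\le16h^2\,\mathbb E_e\|U_e-u\|^2$. ∎

*Proof of Theorem 1.* Take the code gadget with $T=t+k-1$. It has $\Gamma=O_k(t^2)$, $L=O_k(t^2)$, and $|\Sigma|=O_k(t^{k-1})$. Let $Q$ be the largest power of two with $Q^{k+1}\le n$, so that $Q^2\ge\frac14n^{2/(k+1)}$.

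If $Q<\max\{L,|\Sigma|\}$, let $G=H$ be a padded clique of size $Q^2$. Then $\chi_v(H)=Q^2=O_k(t^{k-1})\,Q$, as required.

Otherwise, fix a surjective $\mathbb F_2$-linear map $g\colon\mathbb F_Q\to\Sigma$. Let $\Xi$ be the space of polynomials over $\mathbb F_Q$ of degree at most $k-2$, and put $\lambda_s\xi=g(\xi(s))$. Any at most $k-1$ of these maps are jointly surjective, by interpolation. Proposition 8 gives $(k,t)$-equivalent graphs on $Q^{k+1}$ nodes with $\omega(G^0)\ge Q^2$ and $\chi_v(G^1)=O_k(t^4Q)$. Since $4\le k+1$, padding completes the proof. ∎

### B.3 Proof of Theorem 2

Choose a power of two $h$ with $2T<h\le4T$. The *ladder gadget* has the sites $(i,\rho)\in[h]\times\{0,1\}$, so $L=2h$. Its labels are the pairs $\sigma=(\sigma^-,\sigma^+)\in\mathbb F_2^2$. Besides equality at equal sites, $\kappa$-compatibility of labels $\sigma$ and $\tau$ requires only the following:

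- At sites $(i,\rho)$ and $(i+1,\rho)$, that $\sigma^+=\tau^-$.
- At sites $(i,0)$ and $(i,1)$, that $\sigma^-+\tau^-=\sigma^++\tau^+$. This common value must be $0$ if $i=1$, and $\kappa$ if $i=h$.

**Lemma 11.** *The ladder gadget is $(3,T)$-slow.*

*Proof.* A *sweep of type $d\in\mathbb F_2$* is a labeling of the form $(i,\rho)\mapsto(a_{i-1}+\rho d,\ a_i+\rho d)$, where $a_0,\dots,a_h\in\mathbb F_2$. A *cut* is a pair of sites $(i,0),(i',1)$ with $|i-i'|\le1$. Call two labeled sites $j$-safe if they belong to a common sweep, of type $d$ say, and if, in case they form a cut,

$$d=0\text{ and }\max\{i,i'\}<h-j,\qquad\text{or}\qquad d=1\text{ and }\min\{i,i'\}>1+j .$$

A sweep satisfies all constraints except possibly those at $i=1$ and $i=h$. A $0$-safe pair $(1,0),(1,1)$ has $d=0$, and a $0$-safe pair $(h,0),(h,1)$ has $d=1$. This gives (S1).

For (S2), suppose first that the given labeled sites form a cut. Label the new site using their sweep. Any new cut extends at most one index beyond the old one, so it is $(j-1)$-safe.

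Otherwise, the given labeled sites belong to sweeps of both types. Indeed, they either lie on one rail or involve disjoint sets of the variables $a_l$. Label the new site $(i,\rho)$ using a sweep of type $0$ if $i\le h/2$, and of type $1$ otherwise. A new cut has indices at most $h/2+1$ in the first case and at least $h/2$ in the second. As $j\le T<h/2$, it is $(j-1)$-safe. ∎

**Lemma 12.** *The ladder gadget is $L^2$-rigid.*

*Proof.* For a vector solution $W$, put $U_e^\pm=\sum_\sigma(-1)^{\sigma^\pm}W_{e,\sigma}$. Both vectors have norm $\|U_e\|$. Expanding inner products and using the two kinds of constraints, we find

$$\|U^+_{i,\rho}-U^-_{i+1,\rho}\|=\|U_{i,\rho}-U_{i+1,\rho}\|,\qquad\Delta_i:=\|U^-_{i,0}-U^-_{i,1}\|=\|U^+_{i,0}-U^+_{i,1}\|.$$

It follows that $\Delta_{i+1}\le\Delta_i+\sum_\rho\|U_{i,\rho}-U_{i+1,\rho}\|$. The constraints at the two ends give

$$\Delta_1=\|U_{1,0}-U_{1,1}\|,\qquad\Delta_h=\|U_{h,0}+U_{h,1}\|.$$

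Put $\delta_e=\|U_e-u\|$. Summing the inequalities along the ladder yields

$$2\|u\|\le\Delta_h+\delta_{h,0}+\delta_{h,1}\le2\sum_e\delta_e .$$

The Cauchy–Schwarz inequality gives (4) with $\Gamma=L^2$. ∎

*Proof of Theorem 2.* For $n<8$, take edgeless graphs. Otherwise, take the ladder gadget with $T=t+2$, so that $L=O(t)$. Let $Q$ be the largest power of two with $8Q^3\le n$. Then $Q^2\ge n^{2/3}/16$. If $Q<L$, let $G=H$ be a padded clique of size $Q^2\le LQ$.

If $Q\ge L$, identify $\Sigma$ with the additive group of $\mathbb F_4$. Let $\Xi$ be an $\mathbb F_4$-vector space of size $4Q$ or $8Q$, whichever is a power of four. It has $(|\Xi|-1)/3\ge Q-1$ pairwise linearly independent linear forms, from which we choose the $\lambda_s$. Proposition 8 gives $(3,t)$-equivalent graphs on at most $8Q^3$ nodes with $\omega(G^0)\ge Q^2$ and $\vartheta(G^1)\le3L^3Q$. Padding completes the proof. ∎

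### B.4 Proof of Theorem 4

Put $T=t+k-1\le kt$. Choose a power of two $q$ with $m<q\le2m$ and a linearly ordered set $M\subseteq\mathbb F_q^*$ of size $m$. Let $\mathcal R_j$ be the space of Laurent polynomials over $\mathbb F_q$ in a variable $z$, with exponents in $[-j,j]$.

For $\kappa\in\{0,1\}$, the nodes of $G^\kappa$ are the pairs $(a,P)$ with $a\in M$ and

$$P(Y)=\kappa+c_1Y+\dots+c_{k-1}Y^{k-1},\qquad c_1,\dots,c_{k-1}\in\mathcal R_T.$$

For $a<b$, the nodes $(a,P)$ and $(b,P')$ are adjacent exactly when

$$P(b)=z\,P'(a).\tag{8}$$

There are no other edges. Each graph has $mq^{(k-1)(2T+1)}\le(2m)^{3k^2t}$ nodes. We take $G=G^0$ and $H=G^1$. The nodes $(a,0)$ form an $m$-clique in $G$.

*The game.* After round $j$, Duplicator keeps a shift $Z_a$ for every pebbled $a\in M$. It is a polynomial of degree less than $k$ with constant term $1$ and coefficients in $\mathcal R_j$, and any two shifts satisfy (8). Pebble pairs have the form $(a,P)\mapsto(a,P+Z_a)$. As (8) is linear, they define a partial isomorphism.

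After Spoiler picks up a pair, let $c\in M$ be unpebbled. Its shift must satisfy $Z_c(0)=1$ and at most $k-1$ conditions of the form $Z_c(a)=z^{\pm1}Z_a(c)\in\mathcal R_{j+1}$. Lagrange interpolation over $\mathbb F_q$ gives such a $Z_c$ with coefficients in $\mathcal R_{j+1}$. For $j<T$, translation by the shifts is a bijection from $G^0$ to $G^1$. So Duplicator survives $T$ rounds.

*The coloring.* For a node $(a,P)$ of $H$, write $P=\sum_jz^jP_j(Y)$ with $P_j\in\mathbb F_q[Y]$. Since $P\ne0$, there is a largest $d$ with $P_d\ne0$. Let $S$ be the set of roots of $P_d$ in $M\setminus\{a\}$. Then $|S|\le k-1$.

Let $(a,P)$ and $(b,P')$ be adjacent, with $a<b$ and associated data $(d,S)$ and $(d',S')$. If $b\notin S$ and $a\notin S'$, comparing the highest powers of $z$ in (8) gives $d=d'+1$. Hence, for every $B\subseteq M$ and $\nu\in\{0,1\}$, the nodes with

$$a\in B,\qquad S\cap B=\emptyset,\qquad d\equiv\nu\pmod2$$

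form an independent set.

Include each element of $M$ in $B$ independently with probability $1/k$. A given node meets the first two conditions with probability at least $\frac1k(1-\frac1k)^{k-1}\ge\frac1{3k}$. Choosing $\nu$ uniformly shows that $\chi_f(H)\le6k$.

There are at most $m^k$ pairs $(a,S)$. By a union bound, some $\lfloor3k^2\ln m\rfloor+1$ sets $B$ cover all of them. Using both values of $\nu$ gives $\chi(H)=O(k^2\log m)$. ∎

### B.5 Proof of Theorem 5

We construct a near-optimal vector coloring of $H$ inside $\mathcal A_t(H)$ and transfer it to $G$. Write $\gamma=\gamma(H)$, and let $M^*$ be the Gram matrix of an optimal vector coloring of $H$.

**Lemma 13.** *Let $W\in\mathcal A_j(H)$ be symmetric, nonnegative, and supported on edges, with entry sum one. Then there is $Z\in\mathcal A_{j+r}(H)$ with rows of unit length such that $\langle W,ZZ^\top\rangle\le-\gamma+\varepsilon/2$. Here, $r=O(\varepsilon^{-4}\log n\cdot\log(\varepsilon^{-1}\log n))$.*

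*Proof.* Let $\pi$ be the vector of row sums of $W$, and let $\Pi=\operatorname{diag}(\pi)$. Put $P=\Pi^{-1/2}W\Pi^{-1/2}$, with zero rows and columns where $\pi$ vanishes. Then $\|P\|\le1$ and $P\in\mathcal A_{j+O(1)}(H)$. The matrix $Y^*=\Pi^{1/2}M^*\Pi^{1/2}\succeq0$ has diagonal $\pi$ and satisfies $\langle P,Y^*\rangle\le-\gamma$.

We apply (3) with $\delta=\varepsilon/6$ and $b=1+1/\delta$, so that $N=O(\varepsilon^{-4}\log n)$. The matrices $K_i$ are defined in turn. The matrix $S_i=\eta\sum_{l<i}K_l$ has norm $O(\delta^{-2}\log n)$. Hence a Taylor polynomial $f$ of degree $O(\delta^{-2}\log n)$ approximates $\exp(-x/2)$ on its spectrum with relative error at most $\delta/(10b)$. Put

$$V_i=f(S_i)/\|f(S_i)\|_F,\qquad\tilde Y_i=V_iV_i^\top.$$

Then $V_i$ is invertible, and $\tilde Y_i$ is within $\delta/b$ of $Y_i$ in trace norm. Let $E_i$ be the diagonal matrix with entries $\operatorname{sign}((\tilde Y_i)_{vv}-\pi_v)$, and set $K_i=P+E_i/\delta$. Each step raises the index of $\mathcal A$ by $O(\log(\varepsilon^{-1}\log n))$.

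Put $\beta_i=\sum_v|(\tilde Y_i)_{vv}-\pi_v|=\langle E_i,\tilde Y_i-Y^*\rangle$. By (3), some $i$ satisfies $\langle K_i,\tilde Y_i-Y^*\rangle\le2\delta$, and hence

$$\langle P,\tilde Y_i\rangle+\beta_i/\delta\le-\gamma+2\delta.$$

Let $Z$ be $V_i$ with its rows scaled to unit length, and put $V'=\Pi^{1/2}Z$. Both $V'$ and $V_i$ have Frobenius norm one, and

$$\|V'-V_i\|_F^2=\sum_v\Big(\sqrt{\pi_v}-\sqrt{(\tilde Y_i)_{vv}}\Big)^2\le\beta_i.$$

Using $2\sqrt{\beta_i}\le\beta_i/\delta+\delta$, we conclude that

$$\langle W,ZZ^\top\rangle=\langle P,V'V'^\top\rangle\le\langle P,\tilde Y_i\rangle+2\sqrt{\beta_i}\le-\gamma+3\delta.\qquad∎$$

*Proof of Theorem 5.* We apply (3) again, now to diagonal matrices indexed by the ordered edges of $H$, with $b=1$ and $\delta=\varepsilon/2$. This takes $N=O(\varepsilon^{-2}\log n)$ steps. In step $i$, let $W_i$ be the distribution on ordered edges with

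$$(W_i)_{uv}\propto\exp\Big(\eta\sum_{l<i}(Z_lZ_l^\top)_{uv}\Big),$$

and obtain $Z_i$ from Lemma 13. Taking $K_i$ to have the diagonal entries $-(Z_iZ_i^\top)_{uv}$, the bound (3) shows that $M=\mathbb E_i\,Z_iZ_i^\top$ satisfies

$$M_{uv}\le\mathbb E_i\langle W_i,Z_iZ_i^\top\rangle+\varepsilon/2\le-\gamma+\varepsilon$$

on every edge. Moreover, $M$ has unit diagonal.

All $Z_i$ lie in $\mathcal A_{t-1}(H)$ for some $t=O(Nr)$. By (2), $\iota(M)=\mathbb E_i\,\iota(Z_i)\iota(Z_i)^\top$ is positive semidefinite. Colors determine equality and adjacency, so $\iota(M)$ has unit diagonal and is at most $-\gamma+\varepsilon$ on the edges of $G$. Thus $\gamma(G)\ge\gamma(H)-\varepsilon$. The reverse inequality follows by symmetry. ∎

### B.6 Proofs of the corollaries

*Proof of Corollary 6.* Apply Theorem 1 with $\lceil(4m)^{(k+1)/2}\rceil\le n$ nodes, and pad. This gives $\omega(G)\ge m$ and $\chi_v(H)=O_k(t^{k+1}\sqrt m)$. The latter is at most $m/2$ for $t\le c\,m^{1/(2k+2)}$, where $c>0$ depends only on $k$. Next, Theorem 4 gives $\omega(G)\ge m$ and $\chi_v(H)\le6k\le m/2$ whenever $(2m)^{3k^2t}\le n$. Together, these prove the lower bound.

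For the upper bound, let $G$ and $H$ be $(k,t)$-equivalent with $\omega(G)\ge m$ and $\chi_v(H)\le m/2$. Both have an edge, and they have the same 2-FWL histogram after $t$ rounds. However,

$$\gamma(H)-\gamma(G)\ge\frac2{m-2}-\frac1{m-1}>\frac1m.$$

So Theorem 5 with $\varepsilon=1/m$ bounds $t$. The last statement follows by treating the cases $m\ge\log n$ and $m<\log n$ separately. ∎

*Proof of Corollary 7.* Consider a program with $N$ stages. Put $\ell=\lceil\log_2(2n)\rceil$, and take $G$ and $H$ from Theorem 2 with $t=(N+1)\ell$. We show by induction that every matrix $M$ formed by stage $i$ satisfies $M(H)\in\mathcal A_{i\ell}(H)$ and $M(G)=\iota(M(H))$.

This holds initially. Since $\iota$ preserves entry sums, the program chooses the same operations on both graphs. Transposition, products, and entrywise functions are covered by Appendix A. A spectral function agrees with a single polynomial of degree less than $2n$ on the spectra of $M(G)$ and $M(H)$. It therefore raises the index by at most $\ell$ and commutes with $\iota$ by (2).

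Hence the program gives the same output on $G$ and $H$. By Theorem 2, $\Lambda=\Omega(n^{1/3}/t^3)$, which rearranges to the claim. ∎
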